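# Stability of a Markov-Modulated $(s,S)$ Inventory System with General Retrial Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-review $(s,S)$ inventory system with an unreliable server in a finite Markovian environment. Each blocked demand retries according to its own clock, whose distribution is arbitrary and whose speed depends on the environment. All other durations are Markov-modulated exponential. Under instantaneous replenishment, we prove that the system is positive recurrent if and only if an explicit traffic intensity is less than one and the retrial distribution has finite mean. The same criterion holds with lead times, provided that the retrial distribution is nonlattice or has sufficiently small span. For exponential retrials, the result corrects the stability condition of Cordeiro, Chen, Larrain-Hubach, and Abramson, which is in general neither necessary nor sufficient.

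## 1 Introduction

The $(s,S)$ policy goes back to Arrow, Harris, and Marschak [1]. When demands need processing and can be turned away temporarily, it leads to a retrial queue, in which blocked demands wait in an orbit and try again independently. Inventory models with retrials were studied by Artalejo, Krishnamoorthy, and Lopez-Herrero [2] and by Ushakumari [17].

Cordeiro and Kharoufeh [6] placed an unreliable retrial queue in a random environment, and Cordeiro, Chen, Larrain-Hubach, and Abramson [5] added an $(s,S)$ inventory with instantaneous replenishment. All durations in [5] are exponential. After a common term is cancelled, its main result (Theorem 2) asserts that the system is positive recurrent if and only if
$$\boldsymbol p\cdot[\boldsymbol\lambda(\boldsymbol\alpha+\boldsymbol\xi)]<\boldsymbol p\cdot(\boldsymbol\alpha\boldsymbol\mu).\tag{1}$$
Here $\boldsymbol p$ is the stationary vector of the environment. The vectors $\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\xi,\boldsymbol\alpha$ contain the arrival, service, failure, and repair rates, and are multiplied entrywise.

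With exponential retrials, the system is a level-dependent quasi-birth-and-death process. Drift criteria for such processes are given by Klimenok and Dudin [10], Lo and Wade [14], and Cordeiro, Kharoufeh, and Oxley [7]. We shall see that (1) is incorrect in general. Away from critical load, the correct exponential criterion could also be obtained from those works.

General retrial times are harder, because the state must record one clock for every demand in orbit. Liang and Kulkarni [13] showed that load below one does not ensure stability of a general single-server retrial queue. They proved that it does when interarrival and retrial times are finite mixtures of Erlang distributions. He, Li, and Zhao [8] treated phase-type retrial times. Koba and Kovalenko [11], as reported in [9], treated nonlattice retrial times under an additional estimate, and Nekrasova [16] obtained sufficient conditions through Lorden's inequality. Kernane [9] states a sufficient condition for retrial laws with a density, by an argument that treats the residual retrial times as independent. These works allow more general service times than we do. However, we know of no earlier proof that covers every retrial law of finite mean, even for the $M/M/1$ retrial queue.

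In this paper we determine the stability region of the model of [5] for every retrial distribution, including deterministic ones and those with infinite variance. We also treat lead times, an extension proposed in [5], when the retrial distribution is nonlattice or has small span.

Several tools are standard: comparison with a saturated system (cf. Baccelli and Foss [4]), Poisson's equation, and regeneration (cf. Morozov and Phung-Duc [15]). Two further steps are needed. The first controls demands with very long clocks using only a first moment. The second handles lattice laws, under which a large orbit can make all its attempts at nearly the same instants and leave the server idle in between. Leskelä and Unger [12] overcame a similar clustering problem in spatial polling with a symmetric quadratic energy. We use instead a maximum of one-sided weighted counts.

Section 2 collects facts on renewal and regenerative processes, and Section 3 describes the model. Section 4 proves the stability criterion. Section 5 derives steady-state measures, and Section 6 compares the criterion with (1).

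## 2 Renewal and Regenerative Processes

Let $G$ be a probability distribution on $(0,\infty)$, let $\zeta$ have law $G$, and put $\bar\zeta=\mathbb E\zeta$. We call $G$ *lattice with span $d$* if $d$ is the largest number for which $G$ is concentrated on $\{d,2d,\dots\}$. If there is no such number, $G$ is *nonlattice*.

**Lemma 1.** *Let $\bar\zeta<\infty$ and $\eta>0$. There are $q,v_0>0$ such that a renewal process started at $0$, with increment law $G$, has with probability at least $q$*

- *a point in $[v-\eta,v)$, for each given $v\ge v_0$, if $G$ is nonlattice;*
- *a point at $nd$, for each given $nd\ge v_0$, if $G$ has span $d$.*

*Proof.* In the lattice case, the probability tends to $d/\bar\zeta$ by the discrete renewal theorem. In the nonlattice case, the expected number of points in $[v-\eta,v)$ tends to $\eta/\bar\zeta$ by Blackwell's theorem [3, Ch. V]. Given that there is at least one point, the expected number is at most the finite expected number in $[0,\eta]$. ∎

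Next, let $\Phi$ be a right-continuous strong Markov process with a state $o$ whose holding time is exponential. Let $\tau$ be the time of first return to $o$ after leaving it. We call $\Phi$ *positive recurrent* if $\mathbb E_o\tau<\infty$. For an irreducible Markov chain, this is the usual notion.

We use the following facts [3, Ch. VI]. If $\mathbb E_o\tau=\infty$, then $t^{-1}\int_0^t\mathbb P_o(\Phi(u)=o)\,du\to0$. If $\mathbb E_o\tau<\infty$, then for bounded measurable $F$,
$$\frac1t\int_0^t\mathbb E_oF(\Phi(u))\,du\longrightarrow\frac{\mathbb E_o\int_0^\tau F(\Phi(u))\,du}{\mathbb E_o\tau},\tag{2}$$
and the right side defines a stationary distribution. If, in addition, $o$ is reached almost surely from every state, this distribution is the unique stationary one. It is then also the limiting distribution, since $\tau$ has a density.

## 3 Model Description

The environment $Z(t)$ is an irreducible Markov chain on $\{1,\dots,m\}$ with generator $Q$ and stationary row vector $\boldsymbol p$. While $Z=z$, demands arrive at rate $\lambda_z$ and a service in progress ends at rate $\mu_z$. An operational server, busy or idle, fails at rate $\xi_z$, and a failed server is repaired at rate $\alpha_z$. All rates are positive, except that $\xi_z=0$ is allowed. If every $\xi_z$ vanishes, the failed states are deleted.

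Each service completion removes one item from the inventory, whose level is $I(t)$. For integers $0\le s<S$, we consider two replenishment rules.

- *Instantaneous.* The level lies in $\{s+1,\dots,S\}$, and a completion at level $s+1$ resets it to $S$.
- *Delayed.* The level lies in $\{0,\dots,S\}$. Whenever $I\le s$, one order of $S-s$ items is outstanding, and it is delivered at rate $\nu_z>0$.

A new or repeated demand enters service if the server is operational and idle and $I\ge1$. Otherwise it is blocked. Whenever a demand is blocked, or its service is interrupted by a failure, it goes to the orbit and sets a clock to an independent value with law $G$. The clock runs down at speed $\theta_{Z(t)}>0$, and the demand retries when it reaches zero. Simultaneous retrials are processed one at a time. The model of [5] is the case of instantaneous replenishment with $G$ exponential of mean one.

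Let $U(t)$ and $B(t)$ indicate that the server is operational and busy, respectively. We call $Y=(I,U,Z)$ the *phase*. The state $\Phi(t)$ consists of $Y(t)$, $B(t)$, and the finite collection of clock readings. We write:

- $R$ for the number of demands in orbit, and $N=R+B$;
- $R^L$ for the number of clock readings that exceed $L$;
- $r(Y)=\mathbf 1\{U=1,\ I\ge1\}$;
- $J=r(Y)-B$, the indicator that the server could accept a demand.

The state $o$ is the empty system in phase $(S,1,1)$.

We generate all events other than retrials by thinning a marked Poisson process $\Pi$ of constant rate $\Lambda$, independent of the clock values. Write $\Pi(t)$ for its number of points in $(0,t]$. A point is a *sure* arrival, completion, repair, or delivery if its mark produces that event, whenever feasible, in every environment state. Each of these four kinds has positive rate. Two observations will be used repeatedly.

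**(O1)** $J$ can change from $0$ to $1$ only at a point of $\Pi$.

**(O2)** At most $\Pi(t)+1$ services begin in $(0,t]$, since a completion or failure separates any two.

For a phase $y$ with environment component $z$, put $\lambda(y)=\lambda_z$ and $\mu(y)=\mu_zr(y)$. Let $y^-$ be the phase after a completion, with $y^-=y$ if $r(y)=0$. The *saturated chain* is the finite Markov chain of phases in which the transition $y\to y^-$ always has rate $\mu(y)$ and all other transitions are as above. Denote its generator by $A$.

This chain is irreducible. Indeed, $(U,Z)$ is irreducible, and completions lead from level $S$ to every level. Level $S$ can also be reached from every level: under the delayed rule, deliveries raise the level above $s$, completions lower it to $s$, and one more delivery gives $S$. Let $\pi$ be the stationary distribution, and define
$$\bar\lambda=\boldsymbol p\cdot\boldsymbol\lambda,\qquad\bar\mu=\sum_y\pi(y)\mu(y),\qquad\rho=\bar\lambda/\bar\mu,\qquad\delta=\bar\mu-\bar\lambda.\tag{3}$$

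We say that a process has *drift* $\varphi$ if its increment over $(0,t]$ equals $\int_0^t\varphi\,du+\mathcal M(t)$ for a martingale $\mathcal M$. In the actual system, completions occur at rate $(1-J)\mu(Y)$. Hence $N$ has drift
$$\lambda(Y)-\mu(Y)+J\mu(Y).\tag{4}$$
Likewise, if $F(t,y)$ is bounded and Lipschitz in $t$, then $F(t,Y(t))$ has drift
$$\partial_tF+AF+J\mu(Y)\,[F(t,Y)-F(t,Y^-)].\tag{5}$$
Every martingale below is a compensated sum of bounded jumps at points of $\Pi$. It therefore satisfies $\mathbb E\mathcal M(t)^2\le Ct$ and $\mathcal M(t)/t\to0$ almost surely, and it has mean zero at every integrable stopping time.

Since $\lambda-\mu+\delta$ has $\pi$-mean zero, we may define
$$h=\int_0^\infty e^{vA}(\lambda-\mu+\delta)\,dv,\qquad\ell(y)=\mu(y)\,[1+h(y)-h(y^-)].\tag{6}$$
The function $\ell$ measures the capacity lost through idleness.

**Theorem 1.** *For either replenishment rule and every $G$,*
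$$N(t)+h(Y(t))=N(0)+h(Y(0))-\delta t+\int_0^tJ\,\ell(Y)\,du+\mathcal M(t).\tag{7}$$
*Moreover, $\ell\ge0$, and $\ell(S,1,z)>0$ for some $z$.*

*Proof.* We have $\lambda-\mu+Ah=-\delta$, so (7) follows from (4) and (5). Under instantaneous replenishment, $h$ does not depend on the inventory level. Hence $\ell=\mu$, and the remaining claims follow.

Under delayed replenishment, fix $y$ with $r(y)=1$ and inventory level $i$. Run saturated chains from $y$ and $y^-$ with the same $(U,Z)$ and the same potential completion and delivery times. Let $D,D'$ count their completions, starting from $D(0)=0$ and $D'(0)=1$. Let $O,O'$ count their deliveries, starting from zero. Their inventory levels are
$$I=i+(S-s)O-D,\qquad I'=i+(S-s)O'-D'.$$
The inequalities $D\le D'$ and $O\le O'$ are preserved. If $D=D'$, then $I'\ge I$, so a completion in the first chain also occurs in the second. If $O=O'$, then $I'\le I$, so the same holds for a delivery. The arrival terms in (6) cancel, and therefore
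$$1+h(y)-h(y^-)=\lim_{t\to\infty}\mathbb E[D'(t)-D(t)]\ge0.$$

Finally, let $A_0$ be the generator obtained from $A$ by suppressing completions. Then $\ell=\lambda+\delta+A_0h$. On $\{I=S\}$, $A_0$ is the generator of $(U,Z)$. The mean of $\ell(S,\cdot,\cdot)$ under the stationary law of $(U,Z)$ is thus $\bar\lambda+\delta=\bar\mu>0$. Since $\ell$ vanishes when $U=0$, the last claim follows. ∎

## 4 System Stability

One constant is needed to state the result. Divide every rate in environment state $z$, including row $z$ of $Q$, by $\theta_z$. For the system with these rates, put
$$f=\lambda-\mu-Ar+\delta,\qquad f_v=e^{vA}f,\qquad\mu^*=\max_z\mu_z,$$
$$\chi=\max_y\int_0^\infty|f_v(y)-f_v(y^-)|\,dv,\qquad d_0=\sup\{d>0:\chi\mu^*d\,e^{1+\mu^*d}\le1\}.\tag{8}$$
Since $\pi f=0$, $f_v$ decays exponentially. Hence $d_0>0$, and $d_0$ does not depend on $G$. Under instantaneous replenishment, $f_v$ depends only on $(U,Z)$, so $\chi=0$ and $d_0=\infty$.

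**Theorem 2.** *Let $G$ be a probability distribution on $(0,\infty)$.*

*(a) Under either replenishment rule, positive recurrence of $\Phi$ implies $\rho<1$ and $\bar\zeta<\infty$. If $\rho>1$, then $\liminf_{t\to\infty}R(t)/t\ge\bar\lambda-\bar\mu$ almost surely. If $\bar\zeta=\infty$, then $R(t)\to\infty$ in probability.*

*(b) Suppose that replenishment is instantaneous, or that $G$ is nonlattice, or that $G$ has span $d\le d_0$. Then $\Phi$ is positive recurrent if and only if*
$$\rho<1\quad\text{and}\quad\bar\zeta<\infty.$$
*In that case, $o$ is reached almost surely from every state, and the stationary orbit size has finite mean.*

*Proof.* We begin with (a). If $\mathbb E_o\tau<\infty$, stopping (7) at $\tau$ gives
$$\delta\,\mathbb E_o\tau=\mathbb E_o\int_0^\tau J\,\ell(Y)\,du.$$
Each empty state with phase $(S,1,z)$ is occupied during a cycle with positive probability, and $J=1$ there. By Theorem 1 the right side is positive, so $\rho<1$. The statement for $\rho>1$ follows by dividing (7) by $t$ and using $\ell\ge0$.

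Now let $\bar\zeta=\infty$. With a fixed probability $c>0$, the interval $(n,n+1]$ contains exactly two points of $\Pi$, both sure arrivals. Immediately after any arrival $J=0$, so by (O1) the second demand is blocked. If its first clock exceeds $(t-n)\max_z\theta_z$, it is still in orbit at time $t\ge n+1$. Thus $R(t)$ dominates a sum of independent indicators with total mean
$$c\sum_{0\le n\le t-1}\mathbb P\big(\zeta>(t-n)\max_z\theta_z\big)\longrightarrow\infty.$$
Hence $R(t)\to\infty$ in probability. By (2), this rules out positive recurrence.

It remains to prove sufficiency and the final assertions in (b). Assume that $\rho<1$ and $\bar\zeta<\infty$. Measuring time by $\int_0^t\theta_{Z(u)}du$ gives a system with unit clock speeds and with the divided rates used in (8). Its saturated stationary law is proportional to $\pi(y)\theta_z$, so $\rho$ is unchanged. The quantities $\tau$ and $\int_0^\tau R\,du$ change by factors between $\min\theta_z$ and $\max\theta_z$. We may therefore assume that $\theta_z=1$ for all $z$.

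We first bound the idleness of the server. Fix $\eta>0$, and group the demands in orbit at time zero into *bins*.

- If $G$ is nonlattice, there is one bin, and every $u>0$ is a *test time* for it.
- If $G$ has span $d$, take $\eta=d/k$ for an integer $k\ge2$. For $1\le j\le k$, bin $j$ contains the demands whose clock readings lie in $[(j-1)\eta,j\eta)$ modulo $d$. Its test times are $j\eta+nd$, $n\ge0$.

Given $L>0$, put $u_0=L+\eta+v_0$, with $v_0$ as in Lemma 1.

**Proposition 1.** *Suppose that, in the initial state $x$, some bin contains at least $K$ demands with clock readings at most $L$. For each test time $u\in[u_0,T]$ of that bin, there is an event $E_u$ such that*
$$J(u-)\le\Pi[u-\eta,u)+\mathbf 1_{E_u},\qquad\mathbb P_x(E_u)\le\varepsilon(K,T).\tag{9}$$
*Here $\varepsilon(K,T)$ does not depend on $x$ or $u$, and it tends to zero as $K\to\infty$ with $T$ and $\eta$ fixed.*

*Proof (Proposition 1).* Tag $K$ such demands, and assign to each in advance an independent sequence of future clock values. This determines its *potential retrial times*, namely the times at which it would retry if it were always blocked. Let $\Xi(u)$ count the tagged demands with a potential retrial time in $[u-\eta,u)$.

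By Lemma 1, each tagged demand is counted with probability at least $q$. In the lattice case, this holds because its initial reading $c$ satisfies $c+nd\in[u-\eta,u)$ for some $n$, and $nd\ge u-\eta-L\ge v_0$. These events are independent of one another and of $\Pi$. Put $E_u=\{\Xi(u)\le\Pi(T)+1\}$. Then
$$\mathbb P_x(E_u)\le\varepsilon(K,T):=\mathbb P\big(\mathrm{Bin}(K,q)\le\Pi(T)+1\big),$$
where the binomial variable is independent of $\Pi$. This tends to zero as $K\to\infty$.

Outside $E_u$, (O2) shows that some demand counted by $\Xi(u)$ does not enter service in $(0,T]$. That demand actually retries at some time $v\in[u-\eta,u)$ and is blocked, so $J(v)=0$. By (O1), $J(u-)=0$ unless $\Pi$ has a point in $[u-\eta,u)$. ∎

We next construct a function that decreases on average when the orbit is large and few clocks are long. It is essential that $a$ and $\gamma$ below do not depend on $L$.

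**Proposition 2.** *There are constants $a\ge1$ and $\gamma>0$, and a function $M$ of the state with $R\le M\le aR$, with the following property. For every $L>0$ there are $T\ge1$ and $K'$ such that, from every initial state $x$,*
$$|M(\Phi(T))-M(x)|\le a\,(2\Pi(T)+1),\tag{10}$$
*and*
$$\mathbb E_xM(\Phi(T))-M(x)\le-\delta T/2\quad\text{if }R(x)\ge K'\text{ and }R^L(x)\le\gamma R(x).\tag{11}$$

*Proof (Proposition 2).* The orbit grows only at points of $\Pi$. By (O2), the total variation of $R$ on $(0,T]$ is therefore at most $2\Pi(T)+1$.

*Nonlattice case.* Take $M=R$, $a=1$, $\gamma=1/2$, and $K'=2K$. Then (10) holds, and Proposition 1 applies to the states in (11). Writing $\|\cdot\|$ for the maximum norm, we obtain from (7) and (9)
$$\mathbb E_xR(T)-R(x)\le-\delta T+1+2\|h\|+\|\ell\|\,\big(u_0+T\Lambda\eta+T\varepsilon(K,T)\big).$$
Choose $\eta$ with $\|\ell\|\Lambda\eta\le\delta/4$. Then choose $T\ge\max(1,u_0)$ with $1+2\|h\|+\|\ell\|u_0\le\delta T/8$. Finally, choose $K$ with $\|\ell\|\varepsilon(K,T)\le\delta/8$. This gives (11).

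*Lattice case.* Here $d\le d_0$. Put
$$\kappa=\mu^*+1/d,\qquad a=e^{\kappa d},$$
so that (8) gives $\mu^*a\chi\le1/d$. Choose $k\ge2$ with $a\Lambda/k\le\delta/4$, and set
$$\eta=d/k,\qquad\beta=e^{-\kappa\eta/2},\qquad\gamma=(\beta-\beta^2)/(2a).$$
Let $\{u\}\in[0,d)$ denote the remainder of $u$ modulo $d$. For a state $x$ with clock readings $c_1,\dots,c_R$, define
$$\psi_j(u)=e^{\kappa\{u-j\eta\}},\qquad V_j(x)=\sum_i\psi_j(c_i),\qquad M(x)=\max_{1\le j\le k}V_j(x).$$
Since $1\le\psi_j\le a$, we have $R\le M\le aR$. The function $\psi_j$ is right-continuous. It drops from $a$ to $1$ at the test times of bin $j$, and satisfies $\psi_j'=\kappa\psi_j$ between them.

*Step 1: a nearly maximal $V_j$ has a well-filled bin.* Let $R_j$ be the size of bin $j$. Outside that bin, $\psi_j=\beta^2\psi_{j-1}$, with indices taken modulo $k$. Hence $V_j\le\beta^2M+aR_j$. Call $j$ *leading* if $V_j(x)\ge\beta M(x)$. For a leading index,
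$$R_j\ge(\beta-\beta^2)M/a\ge2\gamma R.$$
Thus, if $R^L(x)\le\gamma R(x)$ and $R(x)\ge K/\gamma$, Proposition 1 applies to every leading bin.

*Step 2: the increment of $V_j$.* Let $T$ be a multiple of $d$, and write $\Delta V_j=V_j(\Phi(T))-V_j(x)$. Give each demand in orbit the weight $\psi_j$ evaluated at its next retrial time. The total weight equals $V_j$ at times $0$ and $T$.

Every newly set clock is a multiple of $d$. A demand entering the orbit at time $u$ therefore adds weight $\psi_j(u)$, a blocked retrial changes nothing, and a successful retrial at time $u$ removes weight $\psi_j(u)$. Since $R=N-r(Y)+J$,
$$\Delta V_j=\int_{(0,T]}\psi_j\,dR=\int_{(0,T]}\psi_j\,d(N-r(Y))+\int_{(0,T]}\psi_j\,dJ.\tag{12}$$
The first equality proves (10).

Let $\mathcal T_j$ be the set of the $T/d$ test times of bin $j$ in $(0,T]$. Integration by parts gives
$$\int_{(0,T]}\psi_j\,dJ\le a-\kappa\int_0^T\psi_jJ\,du+a\sum_{u\in\mathcal T_j}J(u-).\tag{13}$$

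For the other integral in (12), define
$$H(t,y)=\int_t^\infty\psi_j(u)f_{u-t}(y)\,du.$$
This function is bounded and Lipschitz in $t$. It satisfies $\partial_tH+AH=-\psi_jf$ for almost every $t$, and $|H(t,y)-H(t,y^-)|\le a\chi$. By (4) and (5), $N-r(Y)$ has drift $f(Y)-\delta+J\mu(Y)r(Y^-)$. Consequently, the process $\int_{(0,t]}\psi_j\,d(N-r(Y))+H(t,Y(t))$ has drift
$$-\delta\psi_j+J\mu(Y)\big[\psi_jr(Y^-)+H(t,Y)-H(t,Y^-)\big]\le-\delta+J(\mu^*\psi_j+1/d)\le-\delta+\kappa\psi_jJ.$$
After integration, the last term cancels the negative integral in (13). We obtain
$$\Delta V_j\le-\delta T+C+\mathcal M_j(T)+a\sum_{u\in\mathcal T_j}J(u-),\tag{14}$$
where $\mathbb E_x\mathcal M_j(T)^2\le CT$. Here and in Step 3, $C$ denotes constants that do not depend on $x$, $L$, $T$, or $K$. Only idleness just before the test times of bin $j$ remains in (14).

*Step 3: the maximum.* Suppose that $R^L(x)\le\gamma R(x)$ and $R(x)\ge K/\gamma$. For a leading $j$, (9) gives
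$$\sum_{u\in\mathcal T_j}J(u-)\le1+\frac{u_0}d+\sum_{u\in\mathcal T_j}\Pi[u-\eta,u)+\sum_{u\in\mathcal T_j,\ u\ge u_0}\mathbf 1_{E_u}.$$
The first sum on the right is Poisson, with mean and variance $\Lambda T/k\le\delta T/(4a)$. Hence (14) yields
$$\mathbb E_x(\Delta V_j+3\delta T/4)^+\le C(1+u_0+\sqrt T)+aT\varepsilon(K,T)/d.$$
For a leading $j$ we have $V_j(\Phi(T))-M(x)\le\Delta V_j$. For any other $j$,
$$V_j(\Phi(T))-M(x)\le a(2\Pi(T)+1)-(1-\beta)R(x).$$
Bounding the maximum by a sum of positive parts, we find
$$\begin{aligned}\mathbb E_xM(\Phi(T))-M(x)\le{}&-\tfrac34\delta T+kC(1+u_0+\sqrt T)+kaT\varepsilon(K,T)/d\\&+\mathbb E\big[a(2\Pi(T)+1)+\tfrac34\delta T-(1-\beta)R(x)\big]^+.\end{aligned}$$
Choose first a multiple $T\ge\max(1,u_0)$ of $d$, then $K$, and then $K'\ge K/\gamma$, so that each of the last three terms is at most $\delta T/12$ when $R(x)\ge K'$. This proves (11). ∎

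Proposition 2 gives no negative drift in states with many long clocks. The next result controls their contribution on average over time. Put
$$e_L=\frac{\mathbb E(\zeta-L)^+}{\mathbb E\min(\zeta,1)},$$
which tends to zero as $L\to\infty$ because $\bar\zeta<\infty$.

**Proposition 3.** *There is a constant $C^*$ such that, for every $x$ and every $L>0$,*
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E_xR\,du\le C^*,\qquad\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E_xR^L\,du\le e_L(C^*+\Lambda).$$

*Proof (Proposition 3).* Let $\zeta_1,\zeta_2,\dots$ be the new clock values in the order in which they are set, and let $n(t)$ be the number set by time $t$. The event $\{n(t)\ge i\}$ is independent of $\zeta_i$. With $c_i$ denoting the initial readings, we have pathwise
$$\int_0^tR^L\,du\le\sum_ic_i+\sum_{i\le n(t)}(\zeta_i-L)^+,\qquad\sum_{i\le n(t)}\min(\zeta_i,1)\le\int_0^{t+1}R\,du.$$
Apply Wald's identity to both sums over $i\le n(t)$, and use $R(u)\le N(0)+\Pi(u)$ on $[t,t+1]$. This gives
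$$\int_0^t\mathbb E_xR^L\,du\le e_L\Big(\int_0^t\mathbb E_xR\,du+\Lambda t\Big)+O(1),\tag{15}$$
where $O(1)$ may depend on $x$ and $L$, but not on $t$.

Now fix $L$, and take $T$ and $K'$ from Proposition 2. Put $C_T=a^2\,\mathbb E(2\Pi(T)+1)^2$ and $C_1=2a^2(2\Lambda+1)$. Expanding the square shows that $\mathbb E_xM(\Phi(T))^2-M(x)^2$ is at most $-\delta TR(x)+C_T$ in the states covered by (11). In all other states it is at most $C_1TR(x)+C_T$ by (10), and these states satisfy $R\le K'+R^L/\gamma$. Therefore, for every $x$,
$$\mathbb E_xM(\Phi(T))^2-M(x)^2\le T\big[-\delta R(x)+C_2R^L(x)+C_3\big].\tag{16}$$
Here $C_2=(C_1+\delta)/\gamma$ does not depend on $L$, and $C_3$ does not depend on $x$.

Apply (16) at $\Phi(u)$, take expectations, and integrate over $0\le u\le t$. The left side is at least $-\int_0^T\mathbb E_xM(\Phi(u))^2du$, which is finite. Hence
$$\delta\int_0^t\mathbb E_xR\,du\le C_2\int_0^t\mathbb E_xR^L\,du+C_3t+O(1).$$
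Choose $L$ with $C_2e_L\le\delta/2$ and insert (15). The first claim follows with $C^*=\Lambda+2C_3/\delta$. The second follows from (15), applied with arbitrary $L$. ∎

The last ingredient is a uniform bound on the probability of emptying the system.

**Lemma 2.** *For all $K,L>0$ there are $T_0,c>0$ such that $\mathbb P_x(\Phi(T_0)=o)\ge c$ whenever $R(x)\le K$ and $R^L(x)=0$.*

*Proof (Lemma 2).* The proof is given in the Appendix. ∎

Choose $K$ and $L$ with $C^*/K+e_L(C^*+\Lambda)\le1/2$. By Proposition 3 and Markov's inequality,
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P_x\big(R(u)\le K,\ R^L(u)=0\big)\,du\ge\frac12.$$
Lemma 2 then gives, for every $x$,
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P_x(\Phi(u)=o)\,du\ge\frac c2.$$
Taking $x=o$ shows that $\mathbb E_o\tau<\infty$. The same bound shows that $o$ is reached from every state with probability at least $c/2$. By the Markov property and Lévy's zero-one law, this probability is one.

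Finally, (2) with $F=\min(R,n)$ and Proposition 3 bound the stationary mean of $\min(R,n)$ by $C^*$. Letting $n\to\infty$ completes the proof of Theorem 2. ∎

For the replenishment rule of [5], the criterion has a closed form. Let $\Delta(\boldsymbol v)$ denote the diagonal matrix with diagonal $\boldsymbol v$.

**Corollary 1.** *Under instantaneous replenishment,*
$$\rho=\frac{\boldsymbol p\cdot\boldsymbol\lambda}{\boldsymbol b\cdot\boldsymbol\mu},\qquad\boldsymbol b=\boldsymbol p\,\Delta(\boldsymbol\alpha)\,[\Delta(\boldsymbol\alpha+\boldsymbol\xi)-Q]^{-1}.\tag{17}$$
*For every $G$ of finite mean, $\Phi$ is positive recurrent if and only if $\rho<1$.*

*Proof.* Let $b_z$ be the stationary probability that $U=1$ and $Z=z$. Then $\bar\mu=\boldsymbol b\cdot\boldsymbol\mu$, and the balance equations are
$$\boldsymbol b\,[Q-\Delta(\boldsymbol\xi)]+(\boldsymbol p-\boldsymbol b)\Delta(\boldsymbol\alpha)=\boldsymbol 0.$$
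The matrix $\Delta(\boldsymbol\alpha+\boldsymbol\xi)-Q$ is strictly diagonally dominant, hence invertible. This gives (17), and Theorem 2(b) applies. ∎

## 5 Steady-State Distribution and Performance Measures

When the hypothesis and the criterion of Theorem 2(b) hold, $\Phi$ has a unique stationary distribution, which is also its limiting distribution. Several performance measures do not depend on the retrial law.

**Proposition 4.** *Under these conditions, the following hold in steady state.*

1. *The server is failed with probability $1-\sum_zb_z$, where $\boldsymbol b$ is given by (17).*
2. *Items are issued at rate $\bar\lambda$, and orders are placed at rate $\bar\lambda/(S-s)$.*
3. *Under instantaneous replenishment, $I$ is uniform on $\{s+1,\dots,S\}$ and independent of the other state variables.*

*Proof.* The first claim holds because $(U,Z)$ is itself a Markov chain. Since $N$ has finite stationary mean, its drift (4) has stationary mean zero. The completion rate is therefore $\bar\lambda$. The number of completions differs by a bounded amount from $S-s$ times the number of orders, which proves the second claim.

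Under instantaneous replenishment, the dynamics commute with cyclic shifts of the inventory level. The unique stationary distribution is thus invariant under these shifts, which proves the third claim. ∎

For exponential retrials, the uniform marginal of $I$ is Lemma 1 of [5]. The ordering rate above replaces the expression $1/((S-s)W)$ used there, in which $W$ is the mean sojourn time.

## 6 Comparison Study

### 6.1 System Definitions

Consider instantaneous replenishment with arbitrary $s<S$, arbitrary clock speeds, any $G$ of finite mean, and
$$Q=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad\boldsymbol\alpha=\boldsymbol\xi=(1,9).$$
Then $\boldsymbol p=(1/2,1/2)$ and $\boldsymbol b=(1/4,1/4)$. System A has $\boldsymbol\lambda=(4,4)$ and $\boldsymbol\mu=(2,10)$. System B has $\boldsymbol\lambda=(2,2)$ and $\boldsymbol\mu=(10,2)$. Both have $\bar\mu=3$.

### 6.2 Results

| System | Left side of (1) | Right side of (1) | Prediction of (1) | $\rho$ | Behavior by Theorem 2 |
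|---|---|---|---|---|---|
| A | 40 | 46 | stable | $4/3$ | orbit grows linearly |
| B | 20 | 14 | unstable | $2/3$ | positive recurrent |

Taking $G$ exponential shows that (1) is neither sufficient nor necessary in the model of [5]. The discrepancy arises in Proposition 1 of that paper. The vector proposed there solves the balance equations only if $\boldsymbol p\Delta(\boldsymbol\alpha)Q=\boldsymbol p\Delta(\boldsymbol\xi)Q=\boldsymbol 0$, which does not follow from $\boldsymbol pQ=\boldsymbol 0$. When the failure and repair rates do not depend on the environment, $\boldsymbol b=\boldsymbol p\,\alpha/(\alpha+\xi)$, and (1) agrees with Corollary 1.

With lead times, the stability region depends on $s$ and $S$. For example, let $m=1$, $\xi=0$, and $S>2s$. Between successive orders, the saturated chain makes $S-s$ completions. It runs out of stock with probability $(\mu/(\mu+\nu))^s$, and then stays out for a mean time $1/\nu$. Hence
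$$\rho=\frac\lambda\mu+\frac{\lambda}{\nu(S-s)}\Big(\frac\mu{\mu+\nu}\Big)^s.$$

## 7 Conclusion

Under instantaneous replenishment, the retrial distribution affects positive recurrence only through the finiteness of its mean, and the traffic intensity is given by (17). With lead times, the same criterion holds with the intensity (3) for nonlattice retrial laws and for lattice laws of span at most $d_0$.

Two questions are not settled here. For delayed replenishment with a lattice law of span greater than $d_0$, we have proved only necessity. At $\rho=1$, we have ruled out positive recurrence but have not separated null recurrence from transience. For exponential retrials, the results of [14] are the natural tool for the second question.

## References

[1] K. J. Arrow, T. Harris, and J. Marschak. Optimal inventory policy. *Econometrica*, 19:250–272, 1951.

[2] J. Artalejo, A. Krishnamoorthy, and M. Lopez-Herrero. Numerical analysis of $(s,S)$ inventory systems with repeated attempts. *Annals of Operations Research*, 141:67–83, 2006.

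[3] S. Asmussen. *Applied Probability and Queues*. Springer, 2nd edition, 2003.

[4] F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *Journal of Applied Probability*, 32:494–507, 1995.

[5] J. Cordeiro, Y.-J. Chen, A. Larrain-Hubach, and M. Abramson. A Markov-modulated $(s,S)$ inventory system with repeated calls and blocked demands. arXiv:2109.12463, 2021.

[6] J. Cordeiro and J. Kharoufeh. The unreliable $M/M/1$ retrial queue in a random environment. *Stochastic Models*, 28:29–48, 2012.

[7] J. Cordeiro, J. Kharoufeh, and M. Oxley. On the ergodicity of a class of level-dependent quasi-birth-and-death processes. *Advances in Applied Probability*, 51:1109–1128, 2019.

[8] Q.-M. He, H. Li, and Y. Q. Zhao. Ergodicity of the $BMAP/PH/s/s+K$ retrial queue with PH-retrial times. *Queueing Systems*, 35:323–347, 2000.

[9] T. Kernane. Conditions for stability and instability of retrial queueing systems with general retrial times. arXiv:0802.1812, 2008.

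[10] V. Klimenok and A. Dudin. Multi-dimensional asymptotically quasi-Toeplitz Markov chains and their application in queueing theory. *Queueing Systems*, 54:245–259, 2006.

[11] O. V. Koba and I. M. Kovalenko. The ergodicity condition for a retrial system with a non-latticed distribution of a cycle on an orbit. *Dop. NAN Ukrainy*, 8:70–77, 2004.

[12] L. Leskelä and F. Unger. Stability of a spatial polling system with greedy myopic service. arXiv:0908.4585, 2009.

[13] H.-M. Liang and V. G. Kulkarni. Stability condition for a single-server retrial queue. *Advances in Applied Probability*, 25:690–701, 1993.

[14] C. H. Lo and A. R. Wade. Non-homogeneous random walks on a half strip with generalized Lamperti drifts. arXiv:1512.04242, 2015.

[15] E. Morozov and T. Phung-Duc. Stability analysis of a multiclass retrial system with classical retrial policy. *Performance Evaluation*, 112:15–26, 2017.

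[16] R. Nekrasova. Chapter in *Distributed Computer and Communication Networks*. Springer, 2022. doi:10.1007/978-3-030-97110-6_19.

[17] P. V. Ushakumari. On $(s,S)$ inventory system with random lead time and repeated demands. *Journal of Applied Mathematics and Stochastic Analysis*, Article ID 81508, 2006.

## 8 Appendix

***Proof of Lemma 2.*** Recall that the clocks run at unit speed. Enlarge $L$ if necessary, and choose $\sigma>0$ with $G([\sigma,L])>0$. Let $\mathcal C_n$ be the set of states with $N\le n$ and $R^L=0$. Starting from $\mathcal C_n$ with $n\ge1$, consider the event that both of the following occur.

- The only points of $\Pi$ in $(0,L+2]$ are a sure repair in $(0,1/2)$, a sure delivery in $(1/2,1)$, and a sure completion in $(L+1,L+2)$. The delivery is omitted under instantaneous replenishment.
- The first $\lceil n(2+(L+2)/\sigma)\rceil$ new clock values lie in $[\sigma,L]$.

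This event has a positive probability that does not depend on the initial state. On it, each demand sets at most $1+(L+2)/\sigma$ clocks by time $L+2$, so all readings remain at most $L$. By time $1$, the server is operational and stock is available. If the system is nonempty, a demand is in service by time $L+1$, and it leaves at the completion point. Hence $\Phi(L+2)\in\mathcal C_{n-1}$.

Iterating, we find a fixed time at which the system is empty with probability bounded below, uniformly over the states in the lemma.

From any empty state, $o$ can be reached without blocking any demand. To see this, follow a path of the irreducible saturated chain to $(S,1,1)$, replacing each completion by an arrival followed by a completion. With positive probability, exactly these events occur in the next unit of time. There are finitely many empty states, so this probability is bounded below as well. ∎
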